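# A Short Proof of the FPTAS for Linear Fractional-Multiplicative Problems with a Fixed Number of Ratios

Claude

*Autonomous unpublished manuscript*

**Abstract**

In this paper we give a short proof of a theorem of Depetrini and Locatelli. It states that minimizing the sum or the product of a fixed number of ratios of affine functions over a polyhedron admits a Fully Polynomial Time Approximation Scheme (FPTAS), provided that all numerators and denominators are positive on the polyhedron and each ratio attains its minimum there. The polyhedron may be unbounded, and the original bound on the running time is retained. We keep the known idea of rounding the ratios, but reduce the argument to one determinant identity and one rounding step, common to sums and products.

KEYWORDS: Sum of Ratios, Multiplicative Programming, Approximation Schemes

## 1 Introduction

In this paper we deal with the Linear Fractional-Multiplicative Programming (LFMP) problem

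$$F_*=\inf_{x\in P}F(x),\qquad F(x)=\Lambda_{i=1}^p\, r_i(x),\qquad r_i(x)=\frac{c_ix+c_{0i}}{d_ix+d_{0i}},\tag{1}$$

where $\Lambda\in\{\sum,\prod\}$ and $P=\{x\in\mathbb R^n: Ax\ge b,\ x\ge0\}$. The matrix $A$ has $m$ rows, all the data are integers, and $\theta\ge2$ is an integer bound on their absolute values. Two familiar problems are covered:

- for $\Lambda=\sum$, the linear sum-of-ratios problem;
- for $\Lambda=\prod$ and unit denominators, the linear multiplicative problem, which is NP-hard already for $p=2$ [6].

Our hypotheses are those of Depetrini and Locatelli [2].

**Assumption 1** *The polyhedron $P$ is nonempty, all numerators and denominators are strictly positive on $P$, and each $r_i$ attains its minimum $\ell_i$ over $P$.*

Each $\ell_i$ is then attained at a vertex. Indeed, the minimizers form the face of $P$ on which the nonnegative affine function $c_ix+c_{0i}-\ell_i(d_ix+d_{0i})$ vanishes. Since $P$ lies in the nonnegative orthant, each of its nonempty faces contains a vertex.

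**Definition 1** *For a rational $\varepsilon\in(0,1]$, a point $\tilde x\in P$ is $\varepsilon$-approximate if $F(\tilde x)\le(1+\varepsilon)F_*$. An FPTAS finds such a point in time polynomial in the input size and in $1/\varepsilon$.*

Schemes for the product of two affine functions were given in [1, 4]. The result for (1) with fixed $p$ is Theorem 3 of [2]. Its proof first computes a box for the ratios, by solving $p$ fractional programs and evaluating $F$ at a vertex. It then compares a parametric form of the problem with an underestimator, explores a geometric grid in the box, and estimates the two ends of the box separately, distinguishing sums from products. Extensions and related grid methods appear in [5, 10, 11].

The other short route known to us is that of Mittal and Schulz [7], who work over a polytope. Following Papadimitriou and Yannakakis [8], they bound the affine functions involved, build an approximate Pareto front for them, and transfer the guarantee from the front to the objective.

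The principle behind these proofs is also ours, and we claim no novelty for it: round a few quantities to a small relative error, and test each rounded vector by linear programming. The particular test we use is the one in [2], and bounding vertex data by determinants is classical [9]. Our contribution is to dispense with the rest of the argument.

- No box is computed and no auxiliary problem is optimized. One explicit list of thresholds serves every instance with the same $\Lambda,p,n,\theta,\varepsilon$.
- A single identity bounds a ratio at a vertex from both sides. After scaling, every ratio lies between $1$ and the objective value, for sums and products alike.
- No underestimator or Pareto front is needed, since we only round the ratios of one feasible point.

The only algorithmic result we use is that a system of rational linear inequalities can be solved, or found infeasible, in polynomial time [9, Chapter 13].

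The remaining sections are arranged as follows. Section 2 bounds the ratios, Section 3 gives the algorithm and proves it correct, and Section 4 counts its operations. Section 5, which is not needed for the main theorem, contains some extensions.

## 2 A common range for the ratios

Set

$$H=(n+1)!\,\theta^{n+1},\qquad \kappa=\begin{cases}1&\text{if }\Lambda=\sum\\ p&\text{if }\Lambda=\prod.\end{cases}$$

On nonnegative arguments, $\Lambda$ is nondecreasing in each of them and homogeneous of degree $\kappa$.

**Lemma 1** *For each vertex $v$ of $P$ there is an integer $D\ge1$ such that all the numbers $D(c_iv+c_{0i})$ and $D(d_iv+d_{0i})$ are integers of absolute value at most $H$. In particular, under Assumption 1,*

$$1/H\le r_i(v)\le H\qquad\forall\, i.$$

**Proof.** Let $Bv=\beta$ consist of $n$ linearly independent constraints of $P$ that are active at $v$, and let $D=|\det B|$. Then

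$$\det\begin{pmatrix}B&-\beta\\ c_i&c_{0i}\end{pmatrix}=\det\begin{pmatrix}B&0\\ c_i&c_iv+c_{0i}\end{pmatrix}=(c_iv+c_{0i})\det B,$$

as one sees by adding $v_j$ times column $j$ to the last column, for $j=1,\dots,n$. The first matrix has order $n+1$ and integer entries bounded by $\theta$, so its determinant is an integer of absolute value at most $H$. The same holds for the denominators. Under Assumption 1, $r_i(v)$ is therefore a quotient of two integers in $[1,H]$. □

**Observation 1** *If $v$ is a vertex of $P$ and $x\in P$ satisfies $F(x)\le F(v)$, then*

$$1\le Hr_i(x)\le pH^{2\kappa}\qquad\forall\, i.$$

**Proof.** Each ratio is minimized at a vertex, so Lemma 1 gives the first inequality. A sum or product of numbers that are all at least $1$ is at least as large as each of them. Hence

$$Hr_i(x)\le\Lambda_{j=1}^p\,Hr_j(x)=H^\kappa F(x)\le H^\kappa F(v)\le pH^{2\kappa},$$

where the last step is Lemma 1 again. □

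## 3 The approximation algorithm

For $\gamma\in\mathbb R^p$, the set

$$Q(\gamma)=\{x\in P:\ r_i(x)\le\gamma_i\ \ \forall\, i\}=\{x\in P:\ c_ix+c_{0i}\le\gamma_i(d_ix+d_{0i})\ \ \forall\, i\}$$

is a polyhedron, and $F\le\Lambda_{i=1}^p\gamma_i$ on it.

Let $N=\kappa+\lceil\kappa/\varepsilon\rceil$, and let $E$ be the least integer with $2^E>pH^{2\kappa}$. Our thresholds are floating-point numbers divided by $H$:

$$\Gamma=\left\{\frac{2^e}{H}\Big(1+\frac jN\Big)\ :\ e=0,\dots,E-1,\quad j=1,\dots,N\right\}.$$

**Algorithm** `Round`

**Step 1.** For every $\gamma\in\Gamma^p$, find a point of $Q(\gamma)$ or establish that $Q(\gamma)=\emptyset$.

**Step 2.** Among the points found, return one whose vector $\gamma$ has the smallest value $\Lambda_{i=1}^p\gamma_i$. Call it $\tilde x$.

**Observation 2** *The algorithm returns an $\varepsilon$-approximate solution of (1).*

**Proof.** Fix a vertex $v$, and take any $x\in P$ with $F(x)\le F(v)$. By Observation 1, each $Hr_i(x)$ lies in an interval $[2^e,2^{e+1})$ with $0\le e<E$. The elements of $H\Gamma$ cut this interval into pieces of length $2^e/N$. Rounding up to the right end of a piece gives $\gamma_i\in\Gamma$ with

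$$r_i(x)\le\gamma_i\le(1+1/N)\,r_i(x).$$

Thus $x\in Q(\gamma)$, so Step 1 finds a point for this $\gamma$. By the choice made in Step 2,

$$F(\tilde x)\le\Lambda_{i=1}^p\gamma_i\le(1+1/N)^\kappa F(x)\le\frac{N}{N-\kappa}\,F(x)\le(1+\varepsilon)F(x).$$

The third inequality is Bernoulli's, in the form $(1+1/N)^{-\kappa}\ge1-\kappa/N$. Taking the infimum over $x$ completes the proof. □

## 4 The running time

The algorithm solves $(NE)^p$ linear systems. Since $\log_2H\le(n+1)\log_2((n+1)\theta)$, we have

$$N\le\frac{3\kappa}{\varepsilon},\qquad E\le1+\log_2p+2\kappa(n+1)\log_2((n+1)\theta).$$

Each system consists of the constraints of $P$ and $p$ further inequalities, and each threshold is a rational number with $O(E+\log N)$ bits. So the time $T$ needed to form and solve one system, and to compare its value $\Lambda_{i=1}^p\gamma_i$ with the best so far, is polynomial in the input size and in $\log(1/\varepsilon)$. Together with Observation 2, this proves the main theorem.

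**Theorem 1** *Let $p$ be fixed and let Assumption 1 hold. Algorithm* `Round` *finds an $\varepsilon$-approximate solution of (1) in time*

$$\begin{cases}O\!\left(T\,\dfrac{p^{2p}\,n^p(\log n+\log\theta)^p}{\varepsilon^p}\right)&\text{if }\Lambda=\prod\\[3mm] O\!\left(T\,\dfrac{n^p(\log n+\log\theta)^p}{\varepsilon^p}\right)&\text{if }\Lambda=\sum.\end{cases}$$

*In particular, it is an FPTAS.*

These are the bounds of [2, Theorem 3], which display a further factor $4^p$, a constant for fixed $p$. We lose nothing in the leading constant either. As $n\to\infty$ and $\varepsilon\to0$,

$$NE\le\Big(\frac{2}{\ln2}+o(1)\Big)\frac{\kappa^2n\ln(n\theta)}{\varepsilon},$$

and $2/\ln2<4$.

## 5 Extensions

### 5.1 Fewer systems for the sum

In a sum, each term only has to be accurate relative to the total, so all the thresholds can share one exponent. This is the usual device of scaling by an estimate of the optimum, going back to Ibarra and Kim [3]. It also accommodates vanishing numerators, under the following hypothesis from [2, Section 5.1].

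**Assumption 2** *The polyhedron $P$ is nonempty, the numerators are nonnegative and the denominators positive on $P$, and the ratio*

$$\rho(x)=\frac{\sum_{i=1}^p(c_ix+c_{0i})}{\sum_{i=1}^p(d_ix+d_{0i})}$$

*attains its minimum over $P$.*

Put $M=\lceil p/\varepsilon\rceil$ and $K=\lceil\log_2(pH)\rceil$. In Algorithm `Round`, replace $\Gamma^p$ by

$$G=\big\{\,2^ek/M\ :\ e\in\{-K,\dots,K\},\ \ k\in\{0,\dots,2M\}^p\,\big\}.$$

**Theorem 2** *Let $\Lambda=\sum$, let $p$ be fixed, and let Assumption 1 or Assumption 2 hold. The modified algorithm finds an $\varepsilon$-approximate solution of (1) by solving $O(n(\log n+\log\theta)/\varepsilon^p)$ linear systems.*

**Proof.** The count follows from $|G|\le(2K+1)(2M+1)^p$. If $Q(0)\ne\emptyset$, the algorithm returns a point with $F=0$, because $0\in G$.

Otherwise $F\ge1/(pH)$ on $P$. Under Assumption 1, this follows from $F\ge\ell_1\ge1/H$. Under Assumption 2, $\rho$ is minimized at a vertex, and its minimum is nonzero because $Q(0)=\emptyset$. By Lemma 1 this minimum is a quotient of two integers in $[1,pH]$, and clearly $F\ge\rho$.

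Now fix a vertex $v$ and take $x\in P$ with $F(x)\le F(v)$. Lemma 1 gives $F(v)\le pH$, so $2^e\le F(x)<2^{e+1}$ for an integer $e$ with $|e|\le K$. Round each $r_i(x)$ up to a multiple $\gamma_i$ of $2^e/M$. Then $\gamma\in G$ and $x\in Q(\gamma)$, whence

$$F(\tilde x)\le\sum_{i=1}^p\gamma_i\le F(x)+\frac{p\,2^e}{M}\le(1+\varepsilon)F(x).$$

It remains to take the infimum over $x$. □

For sums, the factor $n(\log n+\log\theta)$ thus appears to the first power instead of the $p$-th.

### 5.2 Maximization

Suppose that $P$ is nonempty, all numerators and denominators are positive on $P$, and each ratio attains its maximum there. For fixed $p$, we obtain a point of value at least $(1-\varepsilon)F^*$, where $F^*=\sup_PF$, as follows.

**Product.** The reciprocal ratios satisfy Assumption 1. Theorem 1, applied to $1/F$, yields a point of value at least $F^*/(1+\varepsilon)\ge(1-\varepsilon)F^*$.

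**Sum.** Use the set $G$, reverse the inequalities $r_i(x)\le\gamma_i$ in the definition of $Q(\gamma)$, and select the largest $\sum_i\gamma_i$ in Step 2. Each ratio is maximized at a vertex. So, for a vertex $v$ and any $x\in P$ with $F(x)\ge F(v)$, Lemma 1 gives $1/H\le F(x)\le pH$. Choose $e$ as in the proof of Theorem 2 and round down instead of up. This gives

$$F(\tilde x)\ge F(x)-p\,2^e/M\ge(1-\varepsilon)F(x),$$

and we take the supremum over $x$.

## 6 Conclusions

We have proved the theorem of Depetrini and Locatelli, with its original hypotheses and complexity bound, from two facts. At a vertex, each ratio is a quotient of two bounded integer determinants. Rounding the ratios up to a few significant digits changes their sum or product very little. The algorithm is a plain enumeration, chosen for the brevity of its analysis, and like the earlier schemes it is exponential in $p$.
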